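# Minimizers and loss landscape of Barlow Twins on networks with a linear output layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the population *Barlow Twins* loss in its published form, with every embedding coordinate normalized and a weight $\lambda\in(0,1]$ on the off-diagonal terms, over the linear output layer of an arbitrary network. For every even width $d$ we find all global minimizers. They keep only the canonical directions whose correlation exceeds an explicit threshold, which yields their rank and an exact rule for exchanging width against $\lambda$. We then show that (i) there are no spurious local minima if $\lambda=1$ or if the output layer is complex, (ii) a real output layer can have spurious local minima for every $\lambda<1$, and (iii) for well-conditioned, high-dimensional features, every local minimum is within $O(d^{2/3})$ of the optimal loss.

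## 1 Introduction

Barlow Twins [1] is a self-supervised method that trains a network on pairs of augmented views of the same input. It standardizes each of the $d$ output coordinates, forms the cross-correlation matrix $C$ between the two views, and minimizes

$$
\mathcal L=\sum_{i}(1-C_{ii})^2+\lambda\sum_{i\ne j}|C_{ij}|^2 . \tag{1}
$$

The configuration in [1] has $d=8192$ and $\lambda=0.005$.

We ask which embeddings minimize (1), and whether local search can miss them. If the network can represent $d$ uncorrelated functions that are exactly invariant under augmentation, then $C=I$ is attainable. Otherwise the two sums compete, and both the normalization and the value of $\lambda$ affect the outcome.

Much of the existing theory removes this competition. Simon et al. [2] solve the training dynamics after dropping the normalization and setting $\lambda=1$. Zhai et al. [3] study a regularized, unnormalized variant. Other analyses impose whitening or orthogonality as a constraint [4, 5]. Closest to our question are Balestriero and LeCun [6] and Chapman et al. [7], who relate Barlow Twins with a linear encoder to canonical correlation analysis.

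To our knowledge, the optimal spectrum and rank for (1) have not been determined, and it has not been decided whether (1) has spurious local minima. The exception is the perfectly invariant case. There (1) reduces to the frame potential, whose local minima are global by a theorem of Benedetto and Fickus [8].

The role of the width is a related question. Accuracy keeps improving with $d$ in [1], and Agrawal et al. [5] hypothesize and test that a larger $\lambda$ can compensate for a smaller $d$. We determine the minimizers, decide the question of spurious minima, and prove this compensation for the minimizers over the output layer.

### 1.1 Summary of results

Let $\mu_1\ge\dots\ge\mu_n$ be the canonical correlations between the last hidden layers of the two views. For even $d$, Theorem 1 shows that an optimal embedding gives the $k$-th canonical direction, $k\le\min(n,d)$, a variance

$$
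x_k\propto\frac{(\mu_k-\tau)_+}{\mu_k^2},\qquad\text{where}\qquad\sum_{k\le\min(n,d)}\frac{(\mu_k-\tau)_+\bigl(1-(1-\lambda)\mu_k\bigr)}{\mu_k^2}=\lambda d .
$$

Optimal embeddings therefore need not be white or of full rank. Corollary 1 shows how to change $d$ without changing the learned kernel.

The landscape depends on both $\lambda$ and the scalar field. If $\lambda=1$ or the weights are complex, gradient flow reaches a global minimizer from almost every initialization (Theorem 2). For real weights and $\lambda<1$ this can fail, and even a completely collapsed embedding can be a stable local minimizer (Theorem 3). Theorem 4 bounds the excess loss of all local minimizers.

**Outline of the paper.** Section 2 sets up the model, and Section 3 states and discusses the results. Section 4 divides the proofs into steps, whose details are in the appendices. Section 5 evaluates the formulas on an example, and Section 6 concludes.

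## 2 Preliminaries

Throughout, $\mathbb K\in\{\mathbb R,\mathbb C\}$, $d\ge2$, $\lambda\in(0,1]$ and $\kappa=1-\lambda$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $^*$ for the conjugate transpose.

### 2.1 Two-view embeddings

Let the views $v,v'$ be independent and identically distributed given an input $\xi$. Let $h(v)\in\mathbb R^n$ be any feature map with finite, nonsingular covariance $\Sigma$. The embedding is $z(v)=W^*h(v)$, where $W\in\mathbb K^{n\times d}$ has nonzero columns $w_i$. The entry $C_{ij}$ is the correlation between $z_i(v)$ and $z_j(v')$.

The method of [1] has $\mathbb K=\mathbb R$. If there are finitely many possible views, then taking for $h$ a basis of the centered functions covers an unrestricted encoder.

### 2.2 Feature whitening

Define $T=\Sigma^{-1/2}\operatorname{Cov}(\mathbb E[h(v)\mid\xi])\,\Sigma^{-1/2}$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. The law of total covariance gives $0\preceq T\preceq I$. Every such $T$ arises from Gaussian inputs with additive Gaussian augmentation.

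Put $f_i=\Sigma^{1/2}w_i/|\Sigma^{1/2}w_i|$. Then $F=(f_1,\dots,f_d)$ lies in the manifold $\mathcal P$ of $n\times d$ matrices with unit columns, and $C=F^*TF$. We also use

$$
c_i=C_{ii},\qquad G=F^*F,\qquad X=FF^*,\qquad Y=T^{1/2}XT^{1/2},\qquad \|S\|_T=\|T^{1/2}ST^{1/2}\| .
$$

Here $G$ is the covariance of the standardized embedding, and $X$ determines its inner-product kernel. The loss becomes

$$
\mathcal L(F)=d-2\sum_i c_i+\kappa\sum_i c_i^2+\lambda\|X\|_T^2 . \tag{2}
$$

The set of admissible $W$ is diffeomorphic to $\mathcal P\times(0,\infty)^d$, and the loss ignores the second factor. We therefore work on $\mathcal P$.

### 2.3 Critical points and their multipliers

To each column of $F$ we attach two *multipliers* and a matrix:

$$
\beta_i=1-\kappa c_i\in[\lambda,1],\qquad \nu_i=\beta_ic_i-\lambda(C^2)_{ii},\qquad K_i=\lambda TXT-\beta_iT+\nu_iI .
$$

Note that $f_i^*K_if_i=0$. A matrix $\Delta=(\delta_1,\dots,\delta_d)$ is tangent to $\mathcal P$ at $F$ if $\operatorname{Re}f_i^*\delta_i=0$ for all $i$. A critical point is *second-order critical* if its Hessian is positive semidefinite. Every local minimizer is second-order critical.

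**Lemma 1.** *Let $F\in\mathcal P$.*

*(a) For Hermitian $R_1,\dots,R_d$ of trace one, define $\mathcal L(R)$ by substituting $\operatorname{Tr}[TR_i]$ for $c_i$ and $\sum_iR_i$ for $X$ in (2). Then*

$$
\mathcal L(R)-\mathcal L(F)=2\sum_i\operatorname{Tr}[K_iR_i]+\kappa\sum_i(\operatorname{Tr}[TR_i]-c_i)^2+\lambda\Bigl\|\sum_iR_i-X\Bigr\|_T^2 . \tag{3}
$$

*(b) $F$ is critical if and only if $K_if_i=0$ for all $i$. Its Hessian is then $4\mathcal Q$, where*

$$
\mathcal Q(\Delta)=\sum_i\delta_i^*K_i\delta_i+2\kappa\sum_i(\operatorname{Re}f_i^*T\delta_i)^2+\frac\lambda2\|\Delta F^*+F\Delta^*\|_T^2 . \tag{4}
$$

*(c) At a critical point, for all $i,j$,*

$$
(\beta_i-\beta_j)C_{ij}=(\nu_i-\nu_j)G_{ij}, \tag{5}
$$

$$
f_j^*K_if_j=\nu_i-\nu_j-(\beta_i-\beta_j)c_j,\qquad f_j^*K_if_j+f_i^*K_jf_i=-\kappa(c_i-c_j)^2 . \tag{6}
$$

The proof is in Appendix A.

## 3 Results

### 3.1 Assumptions

Let $q=\min(n,d)$. The following assumption is in force from here on.

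**Assumption 1.** $0<\mu_q<1$.

The upper bound excludes the case in which $C=I$ is attainable. The lower bound says that at least $q$ feature directions are correlated across the views. Both hold whenever $0\prec T\prec I$, and repeated eigenvalues are allowed.

### 3.2 Global minimizers

The function

$$
\Phi(t)=\sum_{k\le q}\frac{(\mu_k-t)_+(1-\kappa\mu_k)}{\mu_k^2}
$$

decreases continuously and strictly from $\infty$ to $0$ on $(-\infty,\mu_1]$. Let $\tau$ be the unique solution of $\Phi(\tau)=\lambda d$. Set

$$
S=\sum_{k\le q}\frac{(\mu_k-\tau)_+}{\mu_k^2},\qquad x_k=\frac dS\,\frac{(\mu_k-\tau)_+}{\mu_k^2},\qquad c_\star=\frac1d\sum_{k\le q}\mu_kx_k,\qquad\beta=1-\kappa c_\star .
$$

The equation for $\tau$ says that $\beta S=\lambda d$.

Let $\mathcal X$ be the set of matrices $\sum_{k\le q}x_ku_ku_k^*$ with $u_1,\dots,u_q\in\mathbb K^n$ orthonormal and $Tu_k=\mu_ku_k$. It consists of a single matrix unless $n>d$ and $\mu_d=\mu_{d+1}>\tau$.

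**Theorem 1.** *Every $F\in\mathcal P$ satisfies*

$$
\mathcal L(F)\ge\mathcal L_\star:=d\,(1-c_\star-\beta\tau),
$$

*with equality if and only if*

$$
FF^*\in\mathcal X\qquad\text{and}\qquad\kappa(c_i-c_\star)=0\ \text{ for all }i. \tag{7}
$$

*If $d$ is even, or $\lambda=1$, or $\mathbb K=\mathbb C$, then equality is attained, so (7) describes all global minimizers. In the remaining case, $\min\mathcal L\le\mathcal L_\star+3\kappa/4$.*

**Corollary 1.** *Let $\mathbb K=\mathbb R$, $d$ be even and $0\prec T\prec I$.*

*(a) Every global minimizer $F$ has rank $r=\#\{k\le q:\Phi(\mu_k)<\lambda d\}$.*

*(b) Suppose that $r<d$. For every even $d'\ge\max(r,S)$, the weight*

$$
\lambda'=\frac{S(1-c_\star)}{d'-Sc_\star}
$$

*lies in $(0,1]$, and the global minimizers $F'$ for $(\lambda',d')$ satisfy $F'F'^*/d'=FF^*/d$.*

*(c) If $n\ge d$, then $\min\mathcal L$ is nonincreasing in each of $\mu_1,\dots,\mu_d$.*

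### 3.3 Local minimizers

**Theorem 2.** *Suppose that $\lambda=1$ or $\mathbb K=\mathbb C$. Then every second-order critical point is a global minimizer. Gradient flow in $W$ converges to a global minimizer from Lebesgue-almost every initialization.*

**Theorem 3.** *Let $\mathbb K=\mathbb R$, $\lambda<1$, $n\ge2$ and $d\ge\max(4,2/\lambda)$. For a nonempty open set of matrices $0\prec T\prec I$, the loss has nonglobal local minimizers with positive definite Hessian on $\mathcal P$. For $n=2$, one can choose $T$ so that one of them has $f_1=\dots=f_d$, and so that $\min\mathcal L>\mathcal L_\star$ if $d$ is odd.*

**Theorem 4.** *Let $\mathbb K=\mathbb R$, let $F$ be second-order critical, and let $x_{\max}=\max_kx_k$.*

*(a) $\mathcal L(F)-\mathcal L_\star\le\mu_1^2(x_{\max}+2\lambda d)$.*

*(b) If $n\ge\lambda d$ and $\mu_n\ge\mu_0>0$, then $\mathcal L(F)-\mathcal L_\star\le A\,d^{2/3}$, where $A$ depends only on $\lambda$ and $\mu_0$.*

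### 3.4 Discussion

The loss alone can cause dimensional collapse. By Corollary 1(a), an optimal embedding has full rank only if $n\ge d$ and $\Phi(\mu_d)<\lambda d$. For small $\lambda$, this requires the leading correlations to be tightly clustered.

Corollary 1(b) says that the minimizer's normalized kernel stays fixed when $\lambda d/(1-\kappa c_\star)$ does. In the range $\lambda,\lambda'\ll1-c_\star$, this is the rule $\lambda'd'\approx\lambda d$. Corollary 1(c) says that, for $n\ge d$, the remaining layers are trained to increase the canonical correlations.

Theorems 2 and 3 show that the simplification $\lambda=1$ changes the landscape qualitatively. A complex output layer removes the spurious minima for every $\lambda$, at the cost of twice as many real outputs.

Theorem 4 limits the damage in the real case. Since $\mathcal L\ge d(1-\mu_1)^2$, part (b) gives a relative error $O(d^{-1/3})$ when $\mu_1$ stays away from one. Part (a) needs no conditioning, and its leading term is sharp up to a factor of two (see Step 5 below).

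## 4 Proofs

The proofs rest on two observations. First, a rotation $F\mapsto FQ$ changes (2) only through $\sum_ic_i^2$, so one should rotate until the $c_i$ are equal. For a single matrix, such an equalization is a case of Horn's theorem [9], and it underlies the description of the minimizers of dropout in [10, 11]. Here the columns must also keep unit norm, so two matrices must be equalized at once.

Second, rotating two columns into each other shows that their multipliers must agree, provided the rotation preserves the norms and the numbers $\kappa c_i$ to first order. Over $\mathbb C$, a phase can always arrange this. Over $\mathbb R$, it holds approximately for nearly uncorrelated columns.

### 4.1 Overview

- *Steps 1, 2.* We bound the loss from below by completing a square, and attain the bound by a simultaneous equalization.
- *Steps 3, 4.* For $\lambda=1$ or $\mathbb K=\mathbb C$, we show that second-order critical points have equal multipliers, and then that they satisfy (7).
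- *Step 5.* We solve a two-dimensional instance that has spurious minima.
- *Step 6.* We prove approximate versions of Steps 3 and 4 for real weights.
- *Step 7.* We assemble the theorems.

### 4.2 Key steps

The propositions below are proved in Appendix B.

*Step 1.* The lower bound reduces to a low-rank approximation problem for $Y$.

**Proposition 1.** *$\mathcal L(F)\ge\mathcal L_\star$, with equality if and only if (7) holds. If $FF^*\in\mathcal X$, then $\mathcal L(F)=\mathcal L_\star+\kappa\sum_i(c_i-c_\star)^2$. If $X_\star\in\mathcal X$ and $R_i=X_\star/d$ for all $i$, then $\mathcal L(R)=\mathcal L_\star$.*

*Step 2.* Damm and Faßbender [12] show that two real traceless matrices can be rotated so that the first has zero diagonal and the second has at most two nonzero diagonal entries. For commuting symmetric matrices of even order, we remove the exceptional entries.

**Proposition 2.** *Let $A,B\in\mathbb R^{d\times d}$ be diagonal and traceless. There is an orthogonal $Q$ such that $Q^*AQ$ has zero diagonal, while $Q^*BQ$ has zero diagonal if $d$ is even and at most three nonzero diagonal entries if $d$ is odd.*

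*Step 3.* Rotations of pairs of columns give the following.

**Proposition 3.** *Let $\lambda=1$ or $\mathbb K=\mathbb C$. At a second-order critical point, $(\beta_i,\nu_i)$ does not depend on $i$.*

*Step 4.* With a common multiplier, rank-one perturbations identify the directions that $F$ uses.

**Proposition 4.** *Let $\lambda=1$ or $\mathbb K=\mathbb C$. Every second-order critical point satisfies (7).*

*Step 5.* The next instance shows how Step 3 fails over $\mathbb R$.

**Proposition 5.** *Let $\mathbb K=\mathbb R$, $\lambda<1$ and $\lambda d\ge2$. Put $\bar\mu=1/(\kappa+\lambda d)$ and $\mu_{1,2}=\bar\mu\pm\eta$, where $\eta\in(0,\bar\mu)$ is so close to $\bar\mu$ that $\lambda d\mu_1\mu_2<2\kappa\eta^2$. For $s\in\{\pm1\}^d$, let $F_s$ have columns $(e_1+s_ie_2)/\sqrt2$, and let $N=\sum_is_i$.*

*(a) For $T=\operatorname{Diag}(\mu_1,\mu_2)$, we have $x_1=x_2=d/2$. Every $F_s$ is a local minimizer with positive definite Hessian, and*

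$$
\mathcal L(F_s)=\mathcal L_\star+\tfrac12\lambda\mu_1\mu_2N^2 .
$$

*If $d$ is odd, then $\min\mathcal L>\mathcal L_\star$.*

*(b) For any $n\ge2$ and all $T$ near $\operatorname{Diag}(\mu_1,\mu_2,0,\dots,0)$, each $F_s$ with $|N|<d$ continues to a local minimizer with positive definite Hessian that depends continuously on $T$.*

As $\lambda d\mu_1\mu_2\uparrow2\kappa\eta^2$, the excess loss at $N=d$ tends to $\kappa\eta^2d$, where $\eta^2=\bar\mu^2\lambda d/(\lambda d+2\kappa)$. The bound in Theorem 4(a) equals $(\bar\mu+\eta)^2(\frac12+2\lambda)d$. Their ratio tends to $1/2$ as $\lambda\to0$ and $\lambda d\to\infty$.

*Step 6.* Fix $X_\star\in\mathcal X$, and let $\bar K=\frac1d\sum_iK_i$. Equation (3) with $R_i=X_\star/d$ gives

$$
\mathcal L(F)-\mathcal L_\star\le-2\operatorname{Tr}[\bar KX_\star]-\lambda\|X_\star-X\|_T^2 . \tag{8}
$$

We bound the right-hand side by testing the Hessian on directions drawn from $X_\star$, an idea used for low-rank semidefinite programs in [13].

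**Proposition 6.** *Let $\mathbb K=\mathbb R$ and let $F$ be second-order critical.*

*(a) $\operatorname{Tr}[K_iX_\star]\ge-\mu_1^2(x_{\max}/2+\lambda d)$ for all $i$.*

*(b) If $n\ge\lambda d$ and $\mu_n\ge\mu_0>0$, then the right-hand side of (8) is at most $A(\lambda,\mu_0)\,d^{2/3}$.*

*Step 7.* We now prove the four theorems. Corollary 1 is proved in Appendix B.7.

*Proof of Theorem 1.* Proposition 1 gives the bound and its equality case. A minimizer exists by compactness, and it satisfies (7) by Proposition 4 if $\lambda=1$ or $\mathbb K=\mathbb C$.

Otherwise, pad the sequences $(x_k)$ and $(\mu_kx_k)$ with zeros to length $d$. Apply Proposition 2 to $A=\operatorname{Diag}(x_k-1)$ and $B=\operatorname{Diag}(\mu_kx_k-c_\star)$, and set

$$
F=(\sqrt{x_1}u_1,\dots,\sqrt{x_q}u_q,0,\dots,0)\,Q .
$$

Then $F\in\mathcal P$ and $FF^*\in\mathcal X$. For even $d$, every $c_i$ equals $c_\star$. For odd $d$, this fails for at most three indices. Their $c_i$ lie in $[0,1]$ and have mean $c_\star$, so $\sum_i(c_i-c_\star)^2\le3/4$. ∎

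*Proof of Theorem 2.* The first claim follows from Propositions 1 and 4. The loss is analytic in $W$ and invariant under positive scaling of each column. Gradient flow therefore conserves every $|w_i|$, exists for all real times, and converges to a critical point by Fact 2 in Appendix C.

At a critical point that is not a global minimizer, the Hessian has a negative eigenvalue. The derivative of the time-one map then has an eigenvalue larger than one. This map is a diffeomorphism, so Fact 3 applies. ∎

*Proof of Theorem 3.* Since $d\ge4$, Proposition 5(b) applies to a pattern with $2\le|N|<d$ and to one with $|N|\le1$. The first has strictly larger loss, and this persists for nearby $T$. Since $\mu_1<2\bar\mu<1$, the nearby matrices include an open set with $0\prec T\prec I$. The claims for $n=2$ follow from Proposition 5(a). ∎

*Proof of Theorem 4.* Combine (8) with Proposition 6. ∎

## 5 Numerics

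We evaluate the formulas of Theorem 1 for $n=d\to\infty$, with the $\mu_k$ evenly spaced in $(1/2,1)$. No training runs are involved. For $\tau\ge1/2$, the threshold equation becomes

$$
-(1+\tau)\ln\tau-2(1-\tau)+\lambda(1-\tau+\tau\ln\tau)=\lambda/2 .
$$

At $\lambda=0.005$, it gives $\tau\approx0.78$, rank $r\approx0.45\,d$ and $\mathcal L_\star\approx0.014\,d$. In comparison, every white embedding has mean diagonal correlation $3/4$, and hence loss at least $d/16$. The ratio $r/d$ reaches one only at $\lambda\approx0.115$.

## 6 Conclusion

We have found the global minimizers of the normalized Barlow Twins loss at every even width and every $\lambda\in(0,1]$. Its landscape has no spurious minima for $\lambda=1$ or complex weights. For real weights and $\lambda<1$, spurious minima exist, and we have bounded their excess loss.

The results concern the population loss as a function of the output layer. For real weights, odd $d$ and $\lambda<1$, we determine the minimum only to within $3/4$. We do not know whether the exponent $2/3$ in Theorem 4(b) is optimal.

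# Appendix

## A Proof of Lemma 1

(a) The function $\mathcal L(R)$ is quadratic, and its gradient in $R_i$ at $(f_jf_j^*)_j$ is $2(K_i-\nu_iI)$. Since $R_i-f_if_i^*$ is traceless and $f_i^*K_if_i=0$, the linear term of the expansion is $2\sum_i\operatorname{Tr}[K_iR_i]$. The other two terms in (3) form the quadratic part.

(b) For tangent $\Delta$, apply (3) to $R_i=(f_i+t\delta_i)(f_i+t\delta_i)^*/(1+t^2|\delta_i|^2)$. The coefficient of $t$ is $4\sum_i\operatorname{Re}\delta_i^*K_if_i$. The choice $\delta_i=K_if_i$ is tangent, so this coefficient vanishes identically if and only if all $K_if_i=0$. In that case the coefficient of $t^2$ is $2\mathcal Q(\Delta)$.

(c) We have $K_i-K_j=(\nu_i-\nu_j)I-(\beta_i-\beta_j)T$. Equation (5) is $f_i^*(K_i-K_j)f_j=0$. The first identity in (6) is $f_j^*K_if_j=f_j^*(K_i-K_j)f_j$. Adding it to its version with $i$ and $j$ exchanged gives $(\beta_i-\beta_j)(c_i-c_j)=-\kappa(c_i-c_j)^2$. ∎

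## B Proofs of Section 4

### B.1 Proof of Proposition 1 – Completing the square

Let $\Pi_0$ be the projection onto $\ker T$. Regard $Y$ and $T^{-1}$ as operators on the range of $T$. Then $\operatorname{Tr}Y=\sum_ic_i$ and $\operatorname{Tr}[T^{-1}Y]+\|\Pi_0F\|^2=d$.

For $c\in[0,1]$ and $t\in\mathbb R$, put $b=1-\kappa c$ and $M=(b/\lambda)(I-tT^{-1})$. The two trace identities turn (2) into

$$
\mathcal L(F)=d-\kappa dc^2-2btd+\kappa\sum_i(c_i-c)^2+\lambda\bigl(\|Y-M\|^2-\|M\|^2\bigr)+2bt\|\Pi_0F\|^2 . \tag{9}
$$

Take $(c,t)=(c_\star,\tau)$, so that $b=\beta$. From $\beta S=\lambda d$ we get $\mu_kx_k=(\beta/\lambda)(1-\tau/\mu_k)_+$.

Suppose that $\tau>0$. Then the eigenvalues of $M$ are a strictly increasing function of those of $T$. Moreover $Y\succeq0$, $\operatorname{rk}Y\le d$ and $\min(d,\operatorname{rk}T)=q$. By Fact 1, the last two terms of (9) are bounded below by their values at $Y=\sum_{k\le q}\mu_kx_ku_ku_k^*$ and $\Pi_0F=0$. Equality holds exactly when $X\in\mathcal X$.

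Suppose that $\tau\le0$. Assumption 1 gives $\lambda d\ge\Phi(0)=\sum_{k\le q}(1/\mu_k-\kappa)>\lambda q$. Hence $q=n<d$ and $T\succ0$, so the last term of (9) vanishes. The preceding term is smallest exactly at $Y=M$, which again means $X\in\mathcal X$.

For $X\in\mathcal X$, we have $\operatorname{Tr}X=d$, $\operatorname{Tr}Y=dc_\star$ and

$$
\lambda\|Y\|^2=\beta\sum_{k\le q}\mu_kx_k(1-\tau/\mu_k)=\beta d(c_\star-\tau).
$$

The lower bound therefore equals $d-2dc_\star+\kappa dc_\star^2+\beta d(c_\star-\tau)=\mathcal L_\star$. Substituting the same values in (2) proves the last two claims. ∎

### B.2 Proof of Proposition 2 – Simultaneous equalization

We use induction in steps of two. For $d=2$, take the basis $(e_1\pm e_2)/\sqrt2$. For $d=3$, start with $(e_1+e_2+e_3)/\sqrt3$, diagonalize the traceless compression of $A$ to its orthogonal complement, and apply the case $d=2$.

Let $d\ge4$ and $z_a=(A_{aa},B_{aa})\in\mathbb R^2$. The polytope

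$$
\Omega=\Bigl\{\omega\in[0,1]^d:\ \sum_a\omega_a=2,\ \sum_a\omega_az_a=0\Bigr\}
$$

contains the constant vector $2/d$, so it has a vertex. There are three equality constraints, so a vertex has at most three coordinates in $(0,1)$. As the coordinates sum to two, at most four are nonzero. After relabeling, the vertex is supported in $\{1,2,3,4\}$.

Three linear equations in four unknowns leave at least a line $\ell\subset\mathbb R^4$ of solutions through this vertex. On the hyperplane $\omega_1+\dots+\omega_4=2$, use the affine coordinates $\phi_b=\omega_1+\omega_b-1$ for $b=2,3,4$. They satisfy

$$
\phi_2+\phi_3+\phi_4=2\omega_1-1,\qquad\phi_2-\phi_3-\phi_4=2\omega_2-1,
$$

and similarly for $\omega_3$ and $\omega_4$. Thus $\omega\in[0,1]^4$ if and only if $|\phi_2|+|\phi_3|+|\phi_4|\le1$.

On $\ell$, this sum is convex, piecewise linear and coercive. It therefore attains its minimum at a point where some $\phi_b$ vanishes, and the minimum is at most one. After another relabeling, we obtain $\omega\in\Omega$ with $\omega_1+\omega_2=\omega_3+\omega_4=1$.

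Put $a=\sqrt{\omega_1}e_1+\sqrt{\omega_2}e_2$ and $a'=\sqrt{\omega_3}e_3+\sqrt{\omega_4}e_4$. Their supports are disjoint and $\sum_j\omega_jz_j=0$. Hence both quadratic forms vanish on the orthonormal vectors $(a\pm a')/\sqrt2$. The complement of these two vectors has the orthonormal basis

$$
\sqrt{\omega_2}e_1-\sqrt{\omega_1}e_2,\quad\sqrt{\omega_4}e_3-\sqrt{\omega_3}e_4,\quad e_5,\dots,e_d .
$$

These vectors have disjoint supports, so the compressions of $A$ and $B$ are diagonal in this basis. They are also traceless, and the induction hypothesis applies. ∎

### B.3 Proof of Proposition 3 – Equal multipliers

Suppose that $(\beta_i,\nu_i)\ne(\beta_j,\nu_j)$. We first find a unit scalar $\zeta\in\mathbb K$ with

$$
\operatorname{Re}(\zeta G_{ij})=0\qquad\text{and}\qquad\kappa\operatorname{Re}(\zeta C_{ij})=0 .
$$

If $\lambda=1$, then $\beta_i=\beta_j$, so (5) gives $G_{ij}=0$ and $\zeta=1$ works. If $\mathbb K=\mathbb C$, then (5) places $G_{ij}$ and $C_{ij}$ on a common real line through the origin. We let $\zeta$ rotate this line onto the imaginary axis.

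For real $s$, let $\Delta_s$ have columns $\delta_i=(1+s)\zeta f_j$ and $\delta_j=-\bar\zeta f_i$, and zeros elsewhere. This direction is tangent, and the middle term of (4) vanishes. Also $\Delta_sF^*+F\Delta_s^*=s(\zeta f_jf_i^*+\bar\zeta f_if_j^*)$. By (6),

$$
\mathcal Q(\Delta_s)=-\kappa(c_i-c_j)^2+2s\,f_j^*K_if_j+O(s^2).
$$

Nonnegativity at $s=0$ gives $\kappa(c_i-c_j)=0$, and so $\beta_i=\beta_j$. Then $f_j^*K_if_j=\nu_i-\nu_j\ne0$, and $\mathcal Q(\Delta_s)<0$ for some small $s$. This is a contradiction. ∎

### B.4 Proof of Proposition 4 – Identifying the spectrum

By Proposition 3, all $K_i$ equal one matrix $K=\lambda TXT-bT+\nu I$, with $b\ge\lambda$. Put $t=\nu/b$. We claim that, for suitable orthonormal $u_k$ with $Tu_k=\mu_ku_k$,

$$
X=\frac b\lambda\sum_{k\le q}\frac{(\mu_k-t)_+}{\mu_k^2}\,u_ku_k^* . \tag{10}
$$

The claim suffices. Indeed, $\operatorname{Tr}X-\kappa\operatorname{Tr}[TX]=\sum_i\beta_i=bd$, so (10) gives $\Phi(t)=\lambda d$ and $t=\tau$. Then $\operatorname{Tr}X=d$ gives $X\in\mathcal X$. Finally, the numbers $\kappa c_i$ are equal and have mean $\kappa c_\star$.

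To prove (10), let $p_1,\dots,p_d$ be orthonormal eigenvectors of $C$ with eigenvalues $y_1\ge\dots\ge y_d$. Let $r=\operatorname{rk}C$ and $g_k=Fp_k$. Then $X=\sum_kg_kg_k^*$, the $g_k$ are $T$-orthogonal, and $g_k^*Tg_k=y_k$. The equation $KF=0$ reads

$$
(b-\lambda y_k)\,Tg_k=\nu g_k . \tag{11}
$$

*Case 1: $\nu\ne0$.* By (11), each nonzero $g_k$ is an eigenvector of $T$ with some eigenvalue $m_k>0$, and

$$
y_k=m_k|g_k|^2=(b/\lambda)(1-t/m_k)>0 .
$$

The nonzero $g_k$ are thus $g_1,\dots,g_r$. They are orthogonal, and $m_k>t$.

The orthogonal complement of the range of $F$ is $T$-invariant. Let $w$ be a unit eigenvector in it, with eigenvalue $m$. The direction $wp_d^*$ is tangent and $F^*Tw=0$, so

$$
0\le\mathcal Q(wp_d^*)=b(t-m)+\lambda my_d . \tag{12}
$$

If $r<d$, then $y_d=0$ and (12) gives $m\le t$. The $m_k$ are then exactly the eigenvalues of $T$ above $t$, which proves (10).

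If $r=d$, then $t>0$, since otherwise every $y_k>b/\lambda\ge1$, contradicting $\operatorname{Tr}C\le d$. Hence $m_1\ge\dots\ge m_d$, and (12) becomes $bt(1-m/m_d)\ge0$. So $m\le m_d$, the $m_k$ are the $d$ largest eigenvalues, and (10) holds.

*Case 2: $\nu=0$.* By (11), every nonzero $y_k$ equals $b/\lambda\ge1$. If $r=d$, then $\operatorname{Tr}C\le d$ forces $C=I$. This gives $Tf_i=f_i$ for $d$ independent vectors, contrary to Assumption 1. So $r<d$.

Suppose that $r<\operatorname{rk}T$. We construct a direction of negative curvature.

- If $\mathbb K=\mathbb C$, choose $w$ with $F^*Tw=0$ and $w^*Tw=1$. Since $\lambda\operatorname{Tr}C=br<bd$, some $i$ has $\lambda c_i<b$. Multiply $w$ by a phase so that $\operatorname{Re}f_i^*w=0$. Then $\mathcal Q(we_i^*)=-b+\lambda c_i<0$.
- If $\lambda=1$, the sum of the range of $F$ and $\ker T$ has dimension $r+\dim\ker T<n$. Choose $w\ne0$ orthogonal to this sum. Here $b=1$, so $Y$ is the orthogonal projection onto the range of $T^{1/2}F$, and that range does not contain $T^{1/2}w$. Since $T^{1/2}g_d=0$, we get $\mathcal Q(wp_d^*)=w^*Kw=-|(I-Y)T^{1/2}w|^2<0$.

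Thus $\operatorname{rk}T=r<d$, and Assumption 1 gives $r=q=n$. Then $Y=(b/\lambda)I$, which is (10) with $t=0$. ∎

### B.5 Proof of Proposition 5 – Spurious minima

(a) For $t=\mu_1\mu_2/(2\bar\mu)$, both numbers $(\mu_k-t)/\mu_k^2$ equal $1/(2\bar\mu)$. So $\Phi(t)=1/\bar\mu-\kappa=\lambda d$. It follows that $\tau=t$, $x_1=x_2=d/2$ and $c_\star=\bar\mu$.

Write $f_i=(\cos(\varphi_i/2),\sin(\varphi_i/2))$, $U=\sum_i\cos\varphi_i$ and $V=\sum_i\sin\varphi_i$. Then $c_i=\bar\mu+\eta\cos\varphi_i$ and

$$
\|X\|_T^2=\tfrac12(\bar\mu^2+\eta^2)(d^2+U^2)+2\bar\mu\eta\,dU+\tfrac12\mu_1\mu_2V^2 .
$$

The coefficient of $U$ in (2) is $2\eta(-1+\kappa\bar\mu+\lambda d\bar\mu)=0$. Therefore

$$
\mathcal L=\mathcal L_\star+\kappa\eta^2\sum_i\cos^2\varphi_i+\frac\lambda2(\bar\mu^2+\eta^2)U^2+\frac\lambda2\mu_1\mu_2V^2 . \tag{13}
$$

The point $F_s$ has $\varphi_i=s_i\pi/2$, which gives its loss. At $\varphi_i=s_i\pi/2+\theta_i$, we have $V=N-\frac12\sum_is_i\theta_i^2+O(|\theta|^4)$. Hence

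$$
\mathcal L-\mathcal L(F_s)\ge\bigl(\kappa\eta^2-\tfrac12\lambda\mu_1\mu_2|N|\bigr)|\theta|^2-O(|\theta|^4).
$$

The coefficient is positive by the choice of $\eta$. If $d$ is odd and every $\cos\varphi_i$ vanishes, then $V$ is an odd integer. So (13) exceeds $\mathcal L_\star$ everywhere on the compact set $\mathcal P$.

(b) Lemma 1 does not use Assumption 1, so we may apply it at $T=\operatorname{Diag}(\mu_1,\mu_2,0,\dots,0)$. The point $F_s$ is still critical, with $\beta_i=\lambda d\bar\mu$. Moreover, $C_{ij}=\bar\mu$ if $s_i=s_j$, and $C_{ij}=\eta$ otherwise. Thus

$$
\nu_i=\tfrac12\lambda\mu_1\mu_2(d-s_iN)>0 .
$$

Split a tangent direction as $\Delta'+\Delta''$, with columns in the range and the kernel of $T$, respectively. Then $\mathcal Q(\Delta'+\Delta'')=\mathcal Q(\Delta')+\sum_i\nu_i|\delta_i''|^2$, which is positive definite by (a). The implicit function theorem, applied to the gradient, completes the proof. ∎

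### B.6 Proof of Proposition 6 – Bounding the excess loss

Let $t_i=Tf_i-c_if_i$. Then $|t_i|^2\le c_i(\mu_1-c_i)\le\mu_1^2/4$. For any $\Delta\in\mathbb R^{n\times d}$, put $\rho_i=f_i^*\delta_i$ and $\sigma_i=t_i^*\delta_i$. Applying $\mathcal Q\ge0$ to the tangent direction $\Delta-F\operatorname{Diag}(\rho)$ gives

$$
-\sum_i\delta_i^*K_i\delta_i\le2\kappa|\sigma|^2+\frac\lambda2\bigl\|\Delta F^*+F\Delta^*-2F\operatorname{Diag}(\rho)F^*\bigr\|_T^2 . \tag{14}
$$

*Proof of (a).* Take $\Delta=we_i^*$, and let $\delta=w-(f_i^*w)f_i$. The squared norm in (14) equals $2c_i\,\delta^*T\delta+2(t_i^*w)^2$. Hence

$$
w^*K_iw\ge-2(t_i^*w)^2-\lambda\mu_1^2|w|^2 . \tag{15}
$$

Sum (15) over $w=\sqrt{x_k}u_k$, and use $t_i^*X_\star t_i\le x_{\max}\mu_1^2/4$ and $\operatorname{Tr}X_\star=d$.

*Proof of (b).* All implied constants depend only on $\lambda$ and $\mu_0$. Put $\varepsilon=d^{-1/2}$.

*A priori bounds.* Recall that $x_k=(\beta/\lambda)(\mu_k-\tau)_+/\mu_k^2$. If $\tau<0$, then $\lambda d=\Phi(\tau)\ge\lambda q|\tau|$ and $q\ge\lambda d$, so $|\tau|\le1/\lambda$. Thus $x_{\max}=O(1)$ for either sign of $\tau$.

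Clearly $\nu_i\le1$. Let $w$ be a unit eigenvector for the smallest eigenvalue of $TXT$. Then $\lambda w^*TXTw\le\lambda d/n\le1$, while (15) gives $w^*K_iw\ge-2$. Hence $\nu_i\ge-3$.

Criticality gives $\lambda C^2=C\operatorname{Diag}(\beta_i)-G\operatorname{Diag}(\nu_i)$. Since $\mu_0G\preceq C$, we get $\lambda\|C\|_{\rm op}\le1+3/\mu_0$. So the matrices $C$, $G$, $F$ and $(t_1,\dots,t_d)=TF-F\operatorname{Diag}(c_i)$ all have operator norm $O(1)$. In particular, $\|F\operatorname{Diag}(\rho)F^*\|_T=O(|\rho|)$ in (14).

*The multipliers are nearly equal.* For $i\ne j$, put $\gamma_{ij}=|G_{ij}|+|C_{ij}|\le2$. Apply (14) with $\delta_i=(1+s)f_j$, $\delta_j=-f_i$ and all other columns zero, where $|s|\le2$. Here $|\rho|+|\sigma|=O(\gamma_{ij})$ and $\|\Delta F^*+F\Delta^*\|_T\le2|s|$. Since $f_j^*K_if_j=O(1)$, equation (6) yields

$$
\kappa(c_i-c_j)^2-2s\,f_j^*K_if_j\le O(s^2+\gamma_{ij}^2).
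$$

Taking $s=0$ gives $|\beta_i-\beta_j|=O(\gamma_{ij})$. Taking $s=\pm\gamma_{ij}$, or $s\to0^\pm$ when $\gamma_{ij}=0$, gives $|f_j^*K_if_j|=O(\gamma_{ij})$. By (6), also $|\nu_i-\nu_j|=O(\gamma_{ij})$.

By Cauchy–Schwarz, $\frac1d\sum_j\gamma_{ij}\le\varepsilon(\|G\|_{\rm op}+\|C\|_{\rm op})$. Every $\beta_i$ and $\nu_i$ is therefore within $O(\varepsilon)$ of the respective mean $\bar\beta$ or $\bar\nu$. Since $\bar KF=TF\operatorname{Diag}(\beta_i-\bar\beta)-F\operatorname{Diag}(\nu_i-\bar\nu)$, we obtain

$$
\|K_i-\bar K\|_{\rm op}=O(\varepsilon),\qquad\|\bar KF\|_{\rm op}=O(\varepsilon). \tag{16}
$$

*Random test directions.* Let $w$ be a centered Gaussian vector with covariance $X_\star/d$. Then

$$
\mathbb E|w|^2=1,\qquad\mathbb E(u^*w)^2=O(\varepsilon^2|u|^2)\ \text{ for all }u,\qquad\operatorname{Tr}[\bar KX_\star]=d\,\mathbb E\,w^*\bar Kw .
$$

Let $y\le1$ be the smallest eigenvalue of $C$, with unit eigenvector $p$, and let $g=Fp$. Then $g^*Tg=y$, $|g|=O(\sqrt y)$ and $|\bar Kg|=O(\varepsilon)$.

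*Case 1: $y\le\varepsilon^{2/3}$.* Take $\Delta=wp^*$. Then $\mathbb E(|\rho|^2+|\sigma|^2)=O(\varepsilon^2)$ and $\mathbb E\|\Delta F^*+F\Delta^*\|_T^2\le4y$. By (14) and (16), $-\mathbb E\,w^*\bar Kw\le O(\varepsilon+y)$. The right-hand side of (8) is thus at most $O(d\varepsilon^{2/3})=O(d^{2/3})$.

*Case 2: $y>\varepsilon^{2/3}$.* Put $a=C^{-1}F^*Tw$ and $w'=w-Fa$, so that $F^*Tw'=0$. Since $\|C^{-1}F^*T\|_{\rm op}\le y^{-1/2}$, we have $|a|\le|w|/\sqrt y$ and $\mathbb Ea_i^2=O(\varepsilon^2/y)$.

Take $\Delta=wp^*-ga^*$. Then $\|\Delta\|=O(|w|)$, and

$$
\|\Delta F^*+F\Delta^*\|_T^2=\|w'g^*+gw'^*\|_T^2=2y\,w'^*Tw'\le2|w|^2 .
$$

From $\rho_i=p_if_i^*w-a_if_i^*g$ and $|F^*g|^2=O(y)$, we get $\mathbb E|\rho|^2=O(\varepsilon^2)$. The same argument with $t_i$ in place of $f_i$ gives $\mathbb E|\sigma|^2=O(\varepsilon^2)$. By (16),

$$
\begin{aligned}
\sum_i\delta_i^*K_i\delta_i&=w^*\bar Kw-2(p^*a)\,w^*\bar Kg+|a|^2g^*\bar Kg+O(\varepsilon|w|^2)\\
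&=w^*\bar Kw+O(\varepsilon|w|^2/\sqrt y).
\end{aligned}
$$

Taking expectations in (14), and using $\varepsilon/\sqrt y\le\varepsilon^{2/3}$, gives

$$
-\mathbb E\,w^*\bar Kw\le\lambda y\,\mathbb E\,w'^*Tw'+O(\varepsilon^{2/3}).
$$

Let $\Pi$ be the projection of $\mathbb R^n$ onto $\ker Y$, and let $Y_\star=T^{1/2}X_\star T^{1/2}$. Since $T^{1/2}w'=\Pi T^{1/2}w$, the right-hand side of (8) is at most

$$
\lambda\bigl(2y\operatorname{Tr}[\Pi Y_\star]-\|Y_\star-Y\|^2\bigr)+O(d^{2/3}).
$$

It remains to show that the bracket is nonpositive. The matrix $Y$ has exactly $d$ nonzero eigenvalues, all at least $y$. By Fact 1, it is a best positive semidefinite approximation of rank at most $d$ to $Y+y\Pi$. Hence $\|y\Pi\|^2\le\|Y_\star-Y-y\Pi\|^2$. Expanding the square gives $2y\operatorname{Tr}[\Pi Y_\star]\le\|Y_\star-Y\|^2$. ∎

### B.7 Proof of Corollary 1

(a) We have $x_k>0$ if and only if $\mu_k>\tau$, which is equivalent to $\Phi(\mu_k)<\lambda d$.

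(b) Since $c_\star<1$ and $d'\ge S$, we have $\lambda'\in(0,1]$. Since $r<d$, the eigenvalues of $T$ above $\tau$ are exactly $\mu_1,\dots,\mu_r$. As $\min(n,d')\ge r$, the function $\Phi$ for $(\lambda',d')$ takes the value $S(1-(1-\lambda')c_\star)=\lambda'd'$ at $\tau$. The two problems therefore have the same threshold, and Theorem 1 gives the claim.

(c) For $c\in[0,1]$ and $t>0$, equation (9) and Fact 1 give

$$
\min\mathcal L\ge d-\kappa dc^2-2btd-\frac{b^2}\lambda\sum_{k\le d}(1-t/\mu_k)_+^2 .
$$

Since $n\ge d$, Appendix B.1 shows that $\tau>0$, and equality holds at $(c_\star,\tau)$. Thus $\min\mathcal L$ is a maximum of functions that are nonincreasing in each $\mu_k$. ∎

## C Auxiliary statements

**Fact 1** (Eckart–Young). *Let $M$ be Hermitian with eigenvalues $m_1\ge\dots\ge m_l$. The minimizers of $\|Y-M\|$ over $Y\succeq0$ with $\operatorname{rk}Y\le d$ are exactly the matrices $\sum_{k\le\min(d,l)}(m_k)_+v_kv_k^*$, where the $v_k$ are orthonormal and $Mv_k=m_kv_k$.*

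Indeed, Fan's trace inequality gives $\|Y-M\|^2\ge\sum_k(y_k-m_k)^2$ for the decreasingly ordered eigenvalues $y_k$ of $Y$. Equality holds exactly when the two matrices have a common ordered eigenbasis [14]. One then minimizes each term.

**Fact 2** [15]. *A trajectory of the gradient flow of a real analytic function that stays in a compact subset of its domain converges to a critical point.*

**Fact 3** [16]. *Let $\psi$ be a $C^1$ diffeomorphism of an open subset of a Euclidean space onto itself. The points whose iterates converge to a fixed point at which $D\psi$ has an eigenvalue of modulus greater than one form a Lebesgue null set.*
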